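# Limits of Interpolation-Inspired Closure Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpolation-inspired closure certificate of depth $k$ replaces one closure certificate by a chain of $k+1$ functions, so that simpler templates may suffice. We prove bounds on what depth can achieve for deterministic systems.

For safety of a polynomial map of degree $\delta$ with compact initial and unsafe sets, passing from depth $k-1$ to depth $k$ lowers the least certificate degree by at most $2\delta^k$. For all $\delta\ge2$ and $k\ge1$, a system of dimension $3k+9$ attains this bound, with the degree falling from $2\delta^k+1$ to $1$.

For persistence, consider $x'=2^{-1/V}x$ on $[0,1]$ with an integer $V\ge2$, where all states are initial and $[1/2,1]$ must be visited finitely often. The least degree lies between $V$ and $120V$ at every depth below $\lfloor V/2\rfloor$, and it equals $1$ from that depth on. A similar lower bound on the number of monomials holds for every sampled linear system with a trajectory that starts in the given set and stays there for $V$ periods. Finally, we exhibit one cubic interval map that has, for each $k\ge1$, a persistence property with a quartic certificate of depth $k$ and no continuous certificate of smaller depth.

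## 1. Introduction

Certificate-based verification reduces a temporal property of a dynamical system to inequalities on an unknown function. Barrier certificates [PJ04] do so by over-approximating the reachable states. Closure certificates (CCs) [MTZ24] over-approximate the reachable pairs of states, following the transition invariants of [PR04], and can prove persistence as well as safety. The function is usually sought among polynomials of a fixed degree, and the cost of the search grows quickly with this degree.

Oumer, Murali and Zamani [OMZ26a] introduced interpolation-inspired closure certificates (ICCs) as an alternative to raising the degree. An ICC of depth $k$ uses one function for each of the first $k$ steps and a last function for all later steps. In two case studies, their sum-of-squares (SOS) programs find ICCs of depth two, while the search for a CC fails even at higher degrees. This evidence is numerical. It leaves open how much degree can be saved, how much depth the saving takes, and whether ICCs can prove anything that polynomial CCs cannot.

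We address these questions for deterministic systems. Write $D_k$ for the least degree of an ICC of depth $k$.

1. **Safety.** For a polynomial map of degree $\delta$ with compact initial and unsafe sets, $D_{k-1}\le D_k+2\delta^k$ (Theorem 1). Hence polynomial ICCs and polynomial CCs prove the same safety properties of these systems. For all $\delta\ge2$ and $k\ge1$, equality holds in an example with $D_k=1$ (Theorem 4).

2. **Persistence can require large depth.** Suppose that a sampled trajectory starts in the set to be visited finitely often and stays there for $V$ periods. Below depth $\lfloor V/2\rfloor$, every continuous ICC must oscillate along the trajectory (Theorem 2). For a fixed linear flow and dwell time, this forces $\Omega(V)$ monomials (Theorem 3). For a stable scalar linear system, the degree is $\Theta(V)$ below that depth and then drops to $1$ in a single step (Theorem 5).

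3. **For persistence, every level of depth adds power.** For one cubic interval map and every $k\ge1$, some persistence property has $D_k\le4$ and no continuous ICC of smaller depth (Theorem 6).

The lower bounds concern the defining implications of ICCs. They therefore hold for every sound synthesis method, including SOS programs with any choice of multipliers.

**Related works.** The closest earlier separation is [MTZ24, Theorem 3], which counts sign changes to show that a linear CC can exist when barrier certificates need large degree. Zero counting also gives the degree bounds for Lyapunov functions in [ZZG26]. In our Theorem 2, the oscillation is caused by the proof rule, and it appears even when the dynamics are monotone and all sets are intervals.

Vector closure certificates [OMZ26b] are another way of using several functions, and that paper separates them from CCs of the same template. The authors of [MOZ25] use ranking functions distinct from the CC, and show that using the CC itself as a ranking function is incomplete for recurrence. We are not aware of earlier degree lower bounds for ICCs, or of a proof that their depth hierarchy is strict.

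Two of our tools are classical. The proof of Theorem 4 passes to a limit polynomial and factors out a boundary line, as in Minsky and Papert's treatment of the intersection of two half-planes [MP69]; see [She09] for quantitative versions. The proof of Theorem 6 uses limits of reachable pairs, that is, prolongations [Aus64].

## 2. Preliminaries

### 2.1. Notation

Degree means total degree, and $\|\cdot\|$ is the Euclidean norm. For a self-map $f$, we write $f^m$ for its $m$-th iterate. Zeros of analytic functions are counted with multiplicity.

### 2.2. Discrete-time Dynamical System

A system is a tuple $\mathcal S=(\mathcal X,\mathcal X_0,f)$, with state set $\mathcal X\subseteq\mathbb R^n$, initial set $\mathcal X_0\subseteq\mathcal X$ and transition function $f:\mathcal X\to\mathcal X$. We write $x'=f(x)$. The state sequences are the sequences $(f^m(x_0))_{m\ge0}$ with $x_0\in\mathcal X_0$.

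### 2.3. Specifications and Certificates

*Safety* requires that no state sequence enter a set $\mathcal X_u\subseteq\mathcal X$, which is assumed disjoint from $\mathcal X_0$. *Persistence* requires that every state sequence visit a set $\mathcal X_{VF}\subseteq\mathcal X$ only finitely often. The following definitions are those of [OMZ26a], for deterministic systems.

**Definition 1 (Chain).** Functions $\mathcal T_0,\dots,\mathcal T_k:\mathcal X\times\mathcal X\to\mathbb R$ form a chain of depth $k$ if, for all $x,y\in\mathcal X$,

$$\mathcal T_0(x,f(x))\ge0,\tag{1}$$

$$\mathcal T_i(f(x),y)\ge0\implies\mathcal T_{i+1}(x,y)\ge0\qquad(0\le i<k),\tag{2}$$

$$\mathcal T_k(f(x),y)\ge0\implies\mathcal T_k(x,y)\ge0.\tag{3}$$

**Definition 2 (ICC for Safety).** A chain is an ICC for safety if there is $\eta>0$ such that

$$\mathcal T_i(x_0,x_u)\le-\eta\qquad(x_0\in\mathcal X_0,\ x_u\in\mathcal X_u,\ 0\le i\le k).\tag{4}$$

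**Definition 3 (ICC for Persistence).** A chain is an ICC for persistence if there is $\eta>0$ such that, for all $x_0\in\mathcal X_0$ and $y,z\in\mathcal X_{VF}$,

$$\mathcal T_k(x_0,y)\ge0\ \wedge\ \mathcal T_k(y,z)\ge0\implies\mathcal T_k(x_0,z)\le\mathcal T_k(x_0,y)-\eta.\tag{5}$$

An ICC for safety implies safety, and a bounded ICC for persistence implies persistence [MTZ24, OMZ26a]. A CC is an ICC of depth $0$.

The degree of a polynomial ICC is $\max_i\deg\mathcal T_i$. For a given system and property, $D_k$ is the least degree of a polynomial ICC of depth $k$, or $\infty$ if there is none. Repeating the last function shows that $D_{k+1}\le D_k$.

Our lower bounds use only the last function of a chain.

**Lemma 1.** *The last function $\mathcal T=\mathcal T_k$ of a chain has the following properties.*

- *(a) $\mathcal T(x,f^m(x))\ge0$ for all $x\in\mathcal X$ and $m>k$.*
- *(b) If $\mathcal T(x,y)<0$, then $\mathcal T(f^m(x),y)<0$ for all $m\ge0$.*
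- *(c) Suppose that (5) holds. If $x_0\in\mathcal X_0$, $y\in\mathcal X_{VF}$ and $\mathcal T(x_0,y)\ge0$, then $\mathcal T(y,y)<0$. In particular, $\mathcal T(x_0,x_0)<0$ for all $x_0\in\mathcal X_0\cap\mathcal X_{VF}$.*

*Proof.* By (1), (2) and induction, $\mathcal T_i(x,f^{i+1}(x))\ge0$ for all $x$ and all $i\le k$. Condition (3) then gives (a), and its contrapositive gives (b). For (c), take $z=y$ in (5). ∎

## 3. Bounds for Interpolation-Inspired Closure Certificates

We first prove an upper bound on the saving for safety, and then an obstruction for persistence. Section 5 tests both on examples.

### 3.1. ICCs for Safety

**Theorem 1 (Removing one function).** *Let $f$ be a polynomial map of degree at most $\delta$, where $\delta\ge1$, and let $\mathcal X_0$ and $\mathcal X_u$ be compact. Then, for safety and every $k\ge1$,*

$$D_{k-1}\le D_k+2\delta^k.$$

*Consequently, $D_0\le D_k+2(\delta+\dots+\delta^k)$.*

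*Proof.* Given a polynomial ICC $\mathcal T_0,\dots,\mathcal T_k$, define

$$\mathcal U_i(x,y)=-\|y-f^{i+1}(x)\|^2\quad(0\le i<k-1),\qquad \mathcal U_{k-1}(x,y)=\mathcal T_k(x,y)\,\|y-f^k(x)\|^2 .$$

Their degrees are at most $\deg\mathcal T_k+2\delta^k$.

Every $\mathcal U_i$ vanishes where $y=f^{i+1}(x)$, and for $i<k-1$ it is negative elsewhere. This gives (1) and (2).

For (3), suppose that $\mathcal U_{k-1}(f(x),y)\ge0$. Then $\mathcal T_k(f(x),y)\ge0$ or $y=f^{k+1}(x)$. In both cases $\mathcal T_k(x,y)\ge0$, by (3) and Lemma 1(a) respectively. Hence $\mathcal U_{k-1}(x,y)\ge0$.

On $\mathcal X_0\times\mathcal X_u$ we have $\mathcal T_k<0$, and $y\ne f^m(x)$ for all $m\ge1$ because the system is safe. So every $\mathcal U_i$ is negative there, and compactness gives (4). ∎

### 3.2. ICCs for Persistence

Condition (5) uses the same function to describe reachability and to rank states. Thus a zero of $\mathcal T_k(x_0,\cdot)$ forces negative values at its later successors in $\mathcal X_{VF}$. The next theorem exploits this.

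**Theorem 2 (Shallow ICCs oscillate).** *Let $V\ge2$ be an integer. Let $\gamma:[0,V]\to\mathcal X_{VF}$ be continuous, with $\gamma(0)\in\mathcal X_0$ and $\gamma(t+1)=f(\gamma(t))$ for $0\le t\le V-1$. Consider an ICC for persistence of depth $k<\lfloor V/2\rfloor$ whose last function $\mathcal T$ is continuous. Then there are $y\in\mathcal X_{VF}$ and $\alpha\in(0,1)$ such that, for integers $j$,*

$$\mathcal T(\gamma(j),y)<0\quad(0\le j\le V),\qquad \mathcal T(\gamma(j+\alpha),y)\ge0\quad(0\le j\le V-k-2).$$

*In particular, if $t\mapsto\mathcal T(\gamma(t),y)$ is analytic, then it is a nonzero function with at least $2(V-k-1)\ge V$ zeros in $(0,V)$.*

*Proof.* The hypothesis on $k$ says that $2k+2\le V$. Put $\varphi(t)=\mathcal T(\gamma(0),\gamma(t))$. Lemma 1 gives $\varphi(0)<0$, $\varphi(k+1)\ge0$ and $\varphi(V)\ge0$. So $\varphi$ has a zero $\ell+\alpha$, where $\ell\in\{0,\dots,k\}$ and $\alpha\in(0,1]$. Let

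$$y=\gamma(V-1+\alpha)=f^{V-1-\ell}(\gamma(\ell+\alpha)).$$

Since $V-1-\ell>k$, Lemma 1(a) gives $\mathcal T(\gamma(\ell+\alpha),y)\ge0$. Condition (5) now yields

$$\mathcal T(\gamma(0),y)\le\varphi(\ell+\alpha)-\eta<0.$$

As $\varphi(V)\ge0$, this implies $\alpha\ne1$.

The first family of inequalities follows from Lemma 1(b). For $j\le V-k-2$, we have $y=f^{V-1-j}(\gamma(j+\alpha))$ with $V-1-j>k$, so Lemma 1(a) gives the second family.

Finally, an analytic function that is negative at $j$ and $j+1$ and nonnegative at $j+\alpha$ has at least two zeros in $(j,j+1)$. ∎

## 4. Computation of ICCs for Sampled Systems

Theorem 2 applies whenever the system is obtained by sampling a flow and some trajectory starts in $\mathcal X_{VF}$ and stays there for a while. It shows that faster sampling forces either a deeper chain or a larger template.

We use the following result of Tijdeman [Tij71]. Let $\psi(t)=\sum_jP_j(t)e^{\omega_jt}$ be a nonzero function, where the $P_j$ are polynomials with $\sum_j(1+\deg P_j)\le M$, and $|\omega_j|\le\Delta$. Then $\psi$ has at most $3(M-1)+4R\Delta$ zeros in any complex disc of radius $R$.

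**Theorem 3 (Template size).** *Let $x(t)$, $0\le t\le\tau$, solve $\dot x=F(x)$ for an analytic vector field $F$ on $\mathbb R^n$. Consider a system whose transition function is the time-$h$ map of $F$, and suppose that $x(0)\in\mathcal X_0$ and $x([0,\tau])\subseteq\mathcal X_{VF}$. Put $V=\lfloor\tau/h\rfloor$. If there is an ICC for persistence of degree $d$ and depth $k<\lfloor V/2\rfloor$, then the following hold.*

- *(a) $V$ is bounded by a number that depends only on $d$ and the curve $x(\cdot)$.*
- *(b) If $F(x)=Ax$ and $A$ has spectral radius $\rho$, then $\binom{n+d}{n}>V/(3+2\tau\rho)$.*
- *(c) If $F(x)=Ax$ and $A$ has real spectrum, then $\binom{n+d}{n}>V$.*

*Proof.* Apply Theorem 2 to $\gamma(t)=x(th)$. We obtain a polynomial $p=\mathcal T_k(\cdot,y)$ of degree at most $d$ such that $\psi(t)=p(x(t))$ is nonzero and has at least $V$ zeros in $(0,\tau)$.

(a) The functions $p(x(t))$ with $\deg p\le d$ form a finite-dimensional space. They extend holomorphically to a common neighborhood of $[0,\tau]$. By Hurwitz's theorem, the number of zeros in $[0,\tau]$ is locally bounded on the unit sphere of this space. By compactness, it is bounded.

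(b) Let $M=\binom{n+d}{n}$. The operator $p\mapsto\nabla p\cdot Ax$ acts on the $M$-dimensional space of polynomials of degree at most $d$. Each of its eigenvalues is a sum of at most $d$ eigenvalues of $A$. By the Cayley–Hamilton theorem, $\psi$ solves a constant-coefficient linear differential equation of order $M$ whose characteristic roots are these sums. Tijdeman's bound with $R=\tau/2$, together with $d\le M-1$, gives

$$V\le3(M-1)+2\tau d\rho\le(3+2\tau\rho)(M-1).$$

(c) The characteristic roots are now real. By Rolle's theorem and induction on the order, a nonzero solution has at most $M-1$ real zeros. ∎

Fix a linear flow and a trajectory as in (b). A full polynomial template has $(k+1)\binom{2n+d}{d}$ coefficients. Either $k+1>V/2$ or (b) applies, so every successful choice of depth and degree has $\Omega(1/h)$ coefficients as $h\to0$.

## 5. Case Studies

We give three families of examples. The first attains the bound of Theorem 1. The second shows that the depth threshold in Theorem 2 is exact and that its zero count has the right order. The third rules out any analogue of Theorem 1 for persistence.

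### 5.1. Safety

**Theorem 4 (The saving $2\delta^k$ is attained).** *For all $\delta\ge2$ and $k\ge1$, there is a polynomial self-map of degree $\delta$ of a box in $\mathbb R^{3k+9}$, with polytopes $\mathcal X_0$ and $\mathcal X_u$, for which*

$$D_k=1\qquad\text{and}\qquad D_{k-1}=2\delta^k+1.$$

*Proof.* Put $N=\delta^k$ and $m=k+6$. Let $\chi$ be the polynomial of degree $\delta$ with $\chi(\sin^2\theta)=\sin^2(\delta\theta)$. It maps $[0,1]$ into itself and fixes $0$. It also satisfies $\chi(p)\le\delta^2p$ on $[0,1]$, because $|\sin\delta\theta|\le\delta|\sin\theta|$.

*The system.* The coordinates are

$$u\in[-\tfrac14,\tfrac14],\quad w\in[-1,\tfrac12],\quad z\in[-\tfrac14,\tfrac54],\quad c_1,\dots,c_k,\ p_1,\dots,p_k,\ r_1,\dots,r_m\in[0,1].$$

The following dynamics map this box into itself:

$$\begin{aligned}
&c_1'=0,&&c_{i+1}'=c_i,&&u'=u,\\
&p_1'=0,&&p_{i+1}'=\chi(p_i),&&w'=c_k/2-\chi(p_k),\\
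&r_1'=w^2,&&r_{i+1}'=\chi(r_i),&&z'=(1-c_k)(1+u-r_m).
\end{aligned}$$

Let $\xi(u,p)$ be the state with the given $u$, with $p_1=p$ and $c_1=z=1$, and with all other coordinates zero. Let $\zeta(u)$ be the state with the given $u$ and all other coordinates zero. Write $\omega(y)$ for the sum of the $w$- and $z$-coordinates of a state $y$. With $J=[0,1/(4N^2)]$ and $0<\varepsilon<1/4$, set

$$\mathcal X_0=\xi\big([\varepsilon,\tfrac14]\times J\big),\qquad\mathcal X_u=\{y\in\mathcal X:\omega(y)\le0\}.$$

These sets are disjoint. We prove the theorem for all sufficiently small $\varepsilon$.

*An affine ICC of depth $k$.* With $u,c_j,p_j,r_j$ denoting coordinates of $x$, define

$$\mathcal T_i(x,y)=\omega(y)-u-\tfrac14c_{k-i}+\delta^{2i+2}p_{k-i}\quad(0\le i<k),\qquad\mathcal T_k(x,y)=\omega(y)-u.$$

Substitution gives

$$\begin{aligned}
&\mathcal T_0(x,f(x))=(1-c_k)(1-r_m)+c_k(\tfrac14-u)+\delta^2p_k-\chi(p_k)\ge0,\\
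&\mathcal T_{i+1}(x,y)-\mathcal T_i(f(x),y)=\delta^{2i+2}\big(\delta^2p_{k-i-1}-\chi(p_{k-i-1})\big)\ge0\qquad(i\le k-2),\\
&\mathcal T_{k-1}(f(x),y)=\mathcal T_k(f(x),y)=\mathcal T_k(x,y).
\end{aligned}$$

So (1)–(3) hold, even in the constant-multiplier form of [OMZ26a, Section 4] with all constants $\gamma_i$ equal to $1$. On $\mathcal X_0\times\mathcal X_u$, every $\mathcal T_i$ is at most $-u\le-\varepsilon$; for $i=k-1$ this uses $N^2p_1\le1/4$. A constant last function would violate (4) or Lemma 1(a). Hence $D_k=1$.

*Two families of reachable pairs.* Define

$$W(p)=\tfrac12-\chi^k(p),\qquad R(p)=\chi^{m-1}\big(W(p)^2\big).$$

Start from $\xi(u,p)$. At time $k$, all coordinates other than $u$ and $w$ vanish, and $w=W(p)$. At time $k+m+1$, all coordinates other than $u$ and $z$ vanish, and $z=1+u-R(p)$. Therefore

$$f^k(\xi(u,p))=\zeta(u)\ \text{ if }W(p)=0,\qquad f^{k+m+1}(\xi(u,p))=\zeta(u)\ \text{ if }u=R(p)-1.\tag{6}$$

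The polynomial $W$ has degree $N$, and $W(\sin^2\theta)=\frac12\cos(2N\theta)$. Its $N$ zeros are simple and cut $[0,1]$ into $N+1$ intervals. The sign of $W$ alternates between these intervals, and on each of them $|W|$ takes every value in $(0,\frac12]$.

Call $p\in[0,1]$ a *peak* if $R(p)=1$. Writing $|W(p)|=\sin\phi$ with $\phi\in[0,\pi/6]$, we have $R(p)=\sin^2(\delta^5N\phi)$. So $p$ is a peak exactly when $\delta^5N\phi\in\pi/2+\pi\mathbb Z$. Consecutive such values of $\phi$ differ by at most $\pi/(32N)$. It follows that each of the $N+1$ intervals contains a peak.

The interior of $J$ also contains at least $N+1$ peaks. Indeed, $J$ contains $0$ and $\sin^2(1/(2N))$, where $W$ equals $\frac12$ and $\frac12\cos1<\sin0.3$, respectively. So $\phi$ takes every value in $(0.3,0.5)$ on the interior of $J$, and $0.2\cdot32N/\pi>N+1$.

*The lower bound.* Suppose that, for a sequence $\varepsilon\to0$, there are ICCs of depth $k-1$ and degree at most $2N$. Evaluate their last functions at $(\xi(u,p),\zeta(u))$. Since $\xi$ and $\zeta$ are affine, this gives polynomials in $(u,p)$ of degree at most $2N$, which are negative on $[\varepsilon,\frac14]\times J$.

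Normalize their coefficient vectors and pass to a convergent subsequence. The limit $P$ is nonzero and has degree at most $2N$. By (4), (6) and Lemma 1(a), it satisfies the following for $|u|\le\frac14$ and $p\in[0,1]$:

- (i) $P(u,p)\le0$ if $u\ge0$ and $p\in J$;
- (ii) $P(u,p)\ge0$ if $W(p)=0$;
- (iii) $P(u,p)\ge0$ if $u=R(p)-1$.

Write $P=u^sQ$, where $q(p)=Q(0,p)$ is a nonzero polynomial. Then $\deg q\le2N-s$, and (i) gives $q\le0$ on $J$.

The polynomial $R$ is nonconstant and at most $1$ on $[0,1]$. So $R(p)-1$ tends to zero through negative values as $p$ approaches a peak. Dividing (iii) by $|u|^s$ and taking this limit gives

$$(-1)^sq(p)\ge0\quad\text{at every peak }p.\tag{7}$$

If $s$ is even, then each peak in the interior of $J$ is a zero and a local maximum of $q$. Hence $q$ has at least $2N+2$ zeros, a contradiction.

If $s$ is odd, apply (ii) with $u$ of both signs. This shows that $q$ vanishes at every zero of $W$. Thus $q=Wq_1$, with $q_1\ne0$ and $\deg q_1\le N-1$. Choose one peak in each of the $N+1$ intervals. By (7), the values of $q_1$ at these points weakly alternate in sign. The $N$-th divided difference of $q_1$ at these points is zero, and its $N+1$ terms all have the same weak sign. So $q_1$ vanishes at all $N+1$ points, again a contradiction.

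Hence $D_{k-1}\ge2N+1$ for all small $\varepsilon$. Theorem 1 gives equality. ∎

Consider all systems as in Theorem 1, with $\delta\ge2$, that have an affine ICC of depth $k\ge1$. Theorems 1 and 4 show that the largest value of $D_0$ among them lies between $2\delta^k+1$ and $4\delta^k$.

### 5.2. Persistence of a Linear System

We now sample $\dot x=-x$ with period $(\ln2)/V$.

**Theorem 5 (A sharp threshold in depth).** *Let $V\ge2$ be an integer and $\lambda=2^{-1/V}$. Let $\mathcal X=[0,1]$, $f(x)=\lambda x$ and $\mathcal X_{VF}=[\frac12,1]$, and let $\mathcal X_0\subseteq\mathcal X$ contain $1$. Then, for persistence,*

$$V\le2(V-k-1)\le D_k\le120V\quad\text{if }k<\lfloor V/2\rfloor,\qquad D_k=1\quad\text{if }k\ge\lfloor V/2\rfloor.$$

*Proof.* The lower bound for $k<\lfloor V/2\rfloor$ is Theorem 2 with $\gamma(t)=\lambda^t$.

For $k\ge\lfloor V/2\rfloor$, the functions $\mathcal T_i(x,y)=\lambda^{i+1}x-y$ form a chain. The premises of (5) would give $z\le\lambda^{2k+2}<\frac12$, so (5) holds vacuously. Lemma 1(a) and (c) exclude a constant last function. Hence $D_k=1$.

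It remains to construct a CC of degree at most $120V$ for $\mathcal X_0=[0,1]$.

*An auxiliary polynomial.* Define

$$g(r)=(1-\lambda^{V+1}r)\Big(1-\frac r8\Big)^{56V}\prod_{j=1}^{2V}(1-\lambda^jr)^2\prod_{j=0}^{V}\big((1-\lambda^{-j}r)^2+V^{-2}\big).$$

Its degree is $E=62V+3$, and its leading coefficient is negative. It is nonnegative on $[0,2/\lambda]$ and nonpositive beyond $2/\lambda$. Its zeros in $[0,2/\lambda)$ are the double zeros $r_j=\lambda^{-j}$, $1\le j\le V$. Note that $r_V=2$.

The products telescope, giving $g(r/\lambda)=\Lambda(r)g(r)$ with

$$\Lambda(r)=\frac{1-\lambda^Vr}{1-\lambda^{V+1}r}\cdot\frac{(1-r)^2}{(1-r)^2+V^{-2}}\cdot\frac{(1-2r/\lambda)^2+V^{-2}}{(1-r/4)^2}\cdot\Big(\frac{8-r/\lambda}{8-r}\Big)^{56V}.$$

We bound the four factors at $r=r_j$, using $(\ln2)/V\le\lambda^{-1}-1\le1/V$ and $\lambda^{-1}\le\sqrt2$.

- The first lies in $[\frac12,1]$ for $j<V$, and it is $0$ for $j=V$.
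- The second lies in $[\frac14,1]$.
- The third lies in $[1,88]$.
- The base of the fourth lies in $[1-\frac1{3V},1-\frac1{11V}]$, so the factor lies in $[(2/3)^{56},e^{-56/11}]$.

Hence $\Lambda(r_j)<1$ for $1\le j\le V$, and $\Lambda(r_j)\ge2^{-36}$ for $1\le j<V$.

Define $\kappa_j>0$ by $g(r_je^a)=\kappa_ja^2+O(a^3)$ as $a\to0$. Then $\kappa_{j+1}=\Lambda(r_j)\kappa_j$, and so

$$2^{-36}\kappa_j\le\kappa_{j+1}\le\kappa_j\qquad(1\le j<V).\tag{8}$$

Choose $0<a_0<(\ln2)/(4V)$ such that, for $1\le j\le V$ and $|a|\le a_0$,

$$\tfrac12\kappa_ja^2\le g(r_je^a)\le2\kappa_ja^2,\qquad\Lambda(r_je^a)<1.\tag{9}$$

Call these numbers $r_je^a$ *admissible*. By compactness, there is $\varepsilon>0$ such that every $r\in[0,2]$ with $g(r)\le\varepsilon$ is admissible.

*The certificate.* Put $\theta(y)=\varepsilon y^{56V}$ and

$$\mathcal T(x,y)=y^E\big(\theta(y)-g(x/y)\big).$$

This extends to a polynomial of degree $118V+3\le120V$. We have $\mathcal T(x,0)\ge0$ for all $x\in[0,1]$, because the leading coefficient of $g$ is negative. Condition (1) follows from $g(r_1)=0$.

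For (3), let $y>0$ and $r=\lambda x/y$, and suppose that $g(r)\le\theta(y)$. If $r\ge2$, then $g(r/\lambda)\le0$. Otherwise $r$ is admissible, and (9) gives $g(r/\lambda)\le g(r)$. In both cases $\mathcal T(x,y)\ge0$.

For (5), let $x_0\in[0,1]$ and $y,z\in[\frac12,1]$ satisfy its premises. Such triples form a compact set, so it suffices to prove $\mathcal T(x_0,z)<\mathcal T(x_0,y)$. Suppose that this fails. Then also $\mathcal T(x_0,z)\ge0$, so the ratios $x_0/y$, $y/z$ and $x_0/z$, which lie in $[0,2]$, are all admissible. Write

$$x_0/y=r_je^a,\qquad y/z=r_\ell e^b,\qquad |a|,|b|\le a_0.$$

Since $3a_0<(\ln2)/V$, the admissible representation of $x_0/z$ is $r_{j+\ell}e^{a+b}$. In particular, $j+\ell\le V$ and $|a+b|\le a_0$.

Both $g(y/z)$ and $g(x_0/z)$ are at most $\theta(z)$. By (8) and (9), both $b^2$ and $(a+b)^2$ are therefore at most $2\theta(z)/\kappa_{j+\ell}$. Thus $a^2\le8\theta(z)/\kappa_{j+\ell}$, and

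$$g(x_0/y)\le2\kappa_ja^2\le16\cdot2^{36\ell}\,\theta(z)\le2^{40\ell}\,\theta(z).$$

On the other hand, $y/z\ge2^{3\ell/(4V)}$, so $\theta(y)\ge2^{42\ell}\theta(z)$. Using $y>z$ and $g\ge0$ on $[0,2]$, we obtain

$$\mathcal T(x_0,y)\ge y^E(2^{42\ell}-2^{40\ell})\theta(z)>z^E\theta(z)\ge\mathcal T(x_0,z).$$

This contradiction proves (5). ∎

**Remark.** The cost in Theorem 5 comes from the double use of $\mathcal T_k$ in (5). The function $\lambda x-y$ is a chain of depth $0$. Whenever $y,z\in\mathcal X_{VF}$ and $\lambda y-z\ge0$, we have $z\le y-(1-\lambda)/2$. So, for every $V$, the two affine functions $\lambda x-y$ and $y$ form a disjunctive closure certificate [MOZ25, Definition 2] and also a vector closure certificate [OMZ26b, Definition 3.4]. Theorem 5 thus separates both of these rules from ICCs, which need more than $V/2$ functions or degree at least $V$.

### 5.3. Persistence of a Cubic System

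In the last example, even arbitrary continuous templates cannot compensate for one missing function.

**Theorem 6 (The depth hierarchy is strict).** *Let*

$$\mathcal X=\mathcal X_0=[-\tfrac16,1.02],\qquad f(x)=\tfrac13x(1-x)(3+16x).$$

*For every $k\ge1$, there is a compact interval $\mathcal X_{VF}\subset\mathcal X$ for which persistence has an ICC of depth $k$ and degree $4$, but no ICC of smaller depth with a continuous last function.*

*Proof.* *The dynamics.* On $[0,1]$, the map $f$ is nonnegative. Its maximum there is $1.0168\ldots$, attained at $x_*=(13+\sqrt{313})/48$. On $[1,1.02]$, it decreases from $0$ to $-0.131\ldots$. On $[-\frac16,0)$, we have $f(x)=\mu(x)x$ with

$$\mu(x)=1+\tfrac13x(13-16x)\in(0,1).$$

Hence $f$ maps $\mathcal X$ into itself and keeps negative states negative.

Put $\Phi(x)=-1/x$ and $\sigma=13/3$. For negative states,

$$\Phi(f(x))-\Phi(x)=\frac{13-16x}{3\mu(x)}\ge\sigma,\tag{10}$$

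and this difference tends to $\sigma$ as $x\to0$. In particular, the orbit of every negative state increases to $0$.

Every $y\in[-\frac1{20},0)$ also has a backward orbit that converges to $0$. Indeed, $f(x_*)>1.01$ and $f(1.01)<-\frac1{20}$, so $y=f^2(v)$ for some $v\in(0,x_*]$. Since $f(0)=0$ and $f(x)>x$ on $(0,x_*]$, each point of this interval has a smaller positive preimage. Repeating this choice gives a decreasing sequence. Its limit is a fixed point in $[0,x_*]$, and hence is $0$.

*The set.* For large $L$, let $a=-1/L$ and $w=\Phi(f^k(a))-L$. Then $w\to k\sigma$ as $L\to\infty$. Fix $L\ge\max\{20,2(k+1)\sigma\}$ such that

$$w+\frac{w^2}{2L}<(k+1)\sigma,\tag{11}$$

and set $\mathcal X_{VF}=[a,f^k(a)]$.

*No smaller depth suffices.* Let $\mathcal T$ be the continuous last function of an ICC of depth less than $k$, and let $y\in\mathcal X_{VF}$. Applying Lemma 1(a) along the backward orbit of $y$ and taking the limit gives $\mathcal T(0,y)\ge0$. As $0\in\mathcal X_0$, Lemma 1(c) gives $\mathcal T(y,y)<0$. Applying Lemma 1(b) along the forward orbit of $y$ and taking the limit gives $\mathcal T(0,y)\le0$.

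Thus $\mathcal T(0,\cdot)$ vanishes on $\mathcal X_{VF}$. Since the depth is less than $k$, Lemma 1(a) gives $\mathcal T(a,f^k(a))\ge0$. Condition (5) with $(x_0,y,z)=(0,a,f^k(a))$ now reads $0\le-\eta$, a contradiction.

*A quartic ICC of depth $k$.* For $0\le i\le k$, define

$$B_i(y)=\frac1{2L}+\Big(\frac L2-(i+1)\sigma\Big)y^2>0,\qquad\mathcal T_i(x,y)=x\big(xB_i(y)+y^2\big).$$

For $y\ne0$, let $H(y)=\frac1{2Ly^2}+\frac L2$. Then $H(y)\ge1/|y|$, and

$$\mathcal T_i(x,y)<0\iff x<0,\ \ y\ne0\ \text{ and }\ \Phi(x)+(i+1)\sigma>H(y).\tag{12}$$

If $\mathcal T_0(x,f(x))<0$, then $x<0$ and $\Phi(x)+\sigma>\Phi(f(x))$, contrary to (10). This proves (1).

By (10), replacing a negative state $x$ by $f(x)$ raises $\Phi$ by at least $\sigma$. Together with (12), this gives the contrapositives of (2) and (3).

Finally, let $y,z\in\mathcal X_{VF}$. Then $\Phi(y)\ge L$ and $0<\Phi(z)\le L+w$, so (11) gives

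$$H(z)\le L+w+\frac{w^2}{2L}<\Phi(y)+(k+1)\sigma.$$

Hence $\mathcal T_k(y,z)<0$, and (5) holds vacuously. ∎

## 6. Conclusion

For safety of polynomial maps of degree $\delta\ge2$ with compact initial and unsafe sets, the largest saving in degree from the $k$-th level of interpolation is exactly $2\delta^k$. For persistence, each level proves properties that no continuous certificate of smaller depth can prove. Yet on a stable scalar linear system that starts in $\mathcal X_{VF}$, interpolation saves at most a constant factor until the depth reaches about half the number of visits.

These results do not cover transition relations or products with Büchi automata. The example of Theorem 6 relies on a non-hyperbolic fixed point, and the proof of Theorem 4 gives no explicit value of $\varepsilon$. The constant $120$ in Theorem 5 has not been optimized.
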